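# Truncation as a Perturbation of the Weights: A Short Proof for Stable Recurrent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Hardt proved that a stable recurrent model and its truncation to a logarithmic context make nearly the same predictions after both are trained by gradient descent. We give a short, self-contained proof of their theorem. The idea is to count truncation as an exponentially small addition to the distance between the weights. One induction then compares the two models, and each training step multiplies their distance by at most a known factor. The argument applies to any step sizes, and a scalar example shows that it gives the right order of context length.

## 1 Introduction

A recurrent model is stable when its state update is a contraction. Such a model forgets old inputs, so a feed-forward model that reads only the last $k$ inputs can imitate it. Miller and Hardt [10] showed that the imitation survives training. If both models take $N$ steps of gradient descent from the same point, with step sizes $1, 1/2, 1/3, \dots$, then a context of length $O(\log(N/\varepsilon))$ keeps their predictions within $\varepsilon$.

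The trained models differ both in their context and in their weights. The original proof estimates the effect of each difference on the states and then on the gradients, which takes four lemmas. Most of the work is in the two gradient lemmas. Each expands the gradient into a sum of products of Jacobians and compares the products factor by factor. This suggests a question.

> *Does the change of context need an analysis of its own?*

We show that it does not. Fix a number $\mu<1$ larger than the contraction factor. We measure the distance between the recurrent model with weights $w$ and the truncated model with weights $w'$ by

$$\|w-w'\|+B\mu^k,$$

where $B$ reflects the size of the inputs. States and gradients both differ by at most a constant times this distance. The two training runs therefore behave like two runs on a single smooth objective, started $B\mu^k$ apart.

### 1.1 Contributions

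1. We prove the main theorem of [10] under its original hypotheses, with one comparison lemma in place of its Lemmas 1, 2, 3 and 5. The proof expands no gradient over time and sums no accumulated errors. It uses only the chain rule, elementary inequalities, and the non-expansiveness of projection onto a convex set. All of it is in Appendix A.
2. As a by-product, we determine the order of the context length needed for other step sizes. This confirms that the polynomial schedules slower than $1/i$ do not admit a logarithmic context, as experiments in [10] had suggested.

## 2 Stable Models and Their Truncations

This section recalls the setting of [10] and names the constants.

### 2.1 Defining the two models

The weights lie in a compact convex set $\Theta\subset\mathbf R^m$, and the transition map $\phi_w(h,x)$ is differentiable in $(h,w)$. Given inputs $x_1,\dots,x_T$, the *recurrent model* and the *truncated model* are

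$$
\begin{aligned}
h_t(w)&=\phi_w(h_{t-1}(w),x_t), &\qquad h_0(w)&=0,\\
h^k_t(w)&=\phi_w(h^k_{t-1}(w),x_t), &\qquad h^k_{T-k}(w)&=0.
\end{aligned}
$$

We take $k\le T$, since a longer context truncates nothing. For a loss $p$ on states, the training objectives are $p_T(w)=p(h_T(w))$ and $p^k_T(w)=p(h^k_T(w))$. Starting from $u^0=v^0\in\Theta$, projected gradient descent with step sizes $\alpha_i\ge0$ produces

$$
u^i=\Pi_\Theta\big(u^{i-1}-\alpha_i\nabla p_T(u^{i-1})\big),\qquad
v^i=\Pi_\Theta\big(v^{i-1}-\alpha_i\nabla p^k_T(v^{i-1})\big).
$$

For a prediction function $f$, the outputs after $N\ge1$ steps are $y_T=f(h_T(u^N))$ and $y^k_T=f(h^k_T(v^N))$.

### 2.2 Assumptions

Vectors carry the Euclidean norm and matrices the operator norm. A state is *reachable* if either model visits it for some weights in $\Theta$. The theorem in [10] suppresses the Lipschitz and smoothness parameters, so we let one number $L\ge1$ bound them all. The following hold for $w,w'\in\Theta$ and reachable $h,h'$.

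1. **Stability.** $\|\phi_w(h,x_t)-\phi_w(h',x_t)\|\le\lambda\|h-h'\|$, where $0\le\lambda<1$.
2. **Lipschitz transitions and bounded inputs.** The map $\phi$ is $L$-Lipschitz in $w$ and in $x$, and $\|x_t\|\le B_x$.
3. **Smooth transitions.** For both $\partial=\partial_h$ and $\partial=\partial_w$,
$$\|\partial\phi_w(h,x_t)-\partial\phi_{w'}(h',x_t)\|\le L\big(\|h-h'\|+\|w-w'\|\big).$$
4. **Loss and prediction.** The maps $p$, $\nabla p$ and $f$ are $L$-Lipschitz.

Assumption 3 collects the four smoothness conditions of [10]. As in that paper, a Lipschitz bound also bounds the corresponding derivative: $\|\partial_h\phi\|\le\lambda$, $\|\partial_w\phi\|\le L$ and $\|\nabla p\|\le L$.

Set $B=1+B_x+\max_{w\in\Theta}\|\phi_w(0,0)\|$, so that $\|\phi_w(0,x_t)\|\le LB$. Miller and Hardt normalize $\phi_w(0,0)=0$, in which case $B=1+B_x$. We do not need this normalization.

## 3 Truncation Acts Like a Change of Initialization

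Fix $\mu\in(\lambda,1)$ and put

$$M=\frac{L}{\mu-\lambda}\ge1,\qquad \beta=5LM^3,\qquad D(w,w')=\|w-w'\|+B\mu^k.$$

The constant $M$ is chosen so that

$$\lambda M+L=\mu M. \tag{1}$$

### 3.1 Comparison at fixed weights

Our only lemma lets the context and the weights differ at the same time.

**Lemma 1.** *Under Assumptions 1–4, for all $w,w'\in\Theta$,*

$$\|h_T(w)-h^k_T(w')\|\le M\,D(w,w'),\qquad \|\nabla p_T(w)-\nabla p^k_T(w')\|\le\beta\,D(w,w').$$

The proof runs both models forward through the window, together with the derivatives of their states with respect to the weights. When the window opens, the distance includes an allowance $B$, which pays for everything the truncated model has missed. By (1), contraction leaves enough room to shrink this allowance by a factor $\mu$ at each step.

### 3.2 Comparison along gradient descent

The gradient bound in Lemma 1 has no error term beyond $D$ itself. A step of size $\alpha_i$ thus multiplies $D$ by at most $1+\alpha_i\beta$, and the initial value of $D$ is $B\mu^k$.

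**Proposition 1.** *Under Assumptions 1–4, for any step sizes $\alpha_i\ge0$,*

$$\|y_T-y^k_T\|\le LMB\,\mu^k\prod_{i=1}^N(1+\alpha_i\beta).$$

For $\alpha_i=1/i$ the product is polynomial in $N$, and we obtain Theorem 1 of [10] with explicit constants.

**Theorem 1 (Miller and Hardt).** *Suppose Assumptions 1–4 hold and $\alpha_i=1/i$. Take $\mu=(1+\lambda)/2$ and $\gamma=3LBM^2$, so that $\beta=O((1-\lambda)^{-3})$ and $\gamma=O(B(1-\lambda)^{-2})$ with implied constants depending only on $L$. Then*

$$\|y_T-y^k_T\|\le\gamma^2N^\beta e^{-(1-\lambda)k/2}.$$

*In particular, for $0<\varepsilon\le1$, we have $\|y_T-y_T^k\|\le\varepsilon$ whenever*

$$k\ge\frac{4}{1-\lambda}\log\frac{\gamma N^\beta}{\varepsilon}.$$

None of the constants depends on the sequence length $T$.

## 4 How much context does training need?

We chose the constants above for brevity. The same argument works with any Lipschitz constant of the gradient in place of $\beta$, including the one computed in [10], and it is then nearly tight. Theorem 1 does not rely on this section.

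**Proposition 2.** *Let $b>0$ and $P=\prod_{i=1}^N(1+\alpha_ib)$.*

*(a) If Assumptions 1–4 hold and $\nabla p_T$ is $b$-Lipschitz on $\Theta$, then for every $\mu\in(\lambda,1)$,*
$$\|y_T-y_T^k\|\le LMB\,(1+\beta/b)\,\mu^kP.$$

*(b) For every $\lambda\in(0,1)$ there is a scalar model satisfying Assumptions 1–4 with the following property. For each $k\ge1$, there is an input sequence with $B_x=1$ on which $\nabla p_T$ is $b$-Lipschitz and training from $u^0=v^0=0$ gives*
$$|y_T-y_T^k|\ge\min\{1,\lambda^kP\}.$$

For $\varepsilon<1$, a context of length $\log_{1/\mu}(P/\varepsilon)+O(1)$ therefore suffices for each fixed $\mu\in(\lambda,1)$, while $\log_{1/\lambda}(P/\varepsilon)$ can be necessary.

When $\alpha_i=1/i$, the bound in (a) is $O(\mu^kN^b)$. The corresponding estimate in [10] is $O(k\lambda^kN^{b+1})$. We save a factor of $N$ and pay by having $\mu^k$ in place of $k\lambda^k$, with $\mu$ as close to $\lambda$ as we like.

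For step sizes at most $1$, the quantity $\log P$ lies between $\log(1+b)\sum_i\alpha_i$ and $b\sum_i\alpha_i$. At fixed accuracy, the worst-case context length is thus of order $\log N$ for $\alpha_i=1/i$, and of order $N^{1-a}$ for $\alpha_i=i^{-a}$ with $0\le a<1$.

## 5 Related Work

The theorem, its setting, and the plan of tracking two runs of gradient descent are due to Miller and Hardt [10]. Theirs is the only earlier proof of the theorem that we know. The expansion bound for a gradient step comes from the stability analysis of Hardt, Recht and Singer [6], on which [10] also builds. Absorbing an additive error into the tracked quantity is a standard device for discrete Gronwall inequalities.

Propagating the derivative of the state forward in time is real-time recurrent learning, as in Williams and Zipser [12]. That this recursion inherits contraction is the principle behind the fiber contraction theorem of Hirsch and Pugh [7]. For the iteration of a fixed contraction, Gilbert [3] proves convergence of the derivatives. Grazzi et al. [4] and Mehmood, Knoll and Ochs [9] give error bounds of order $k\lambda^{k-1}$ at fixed weights. Our splitting of the difference of two derivatives is the usual one in this literature. Massé and Ollivier [8] use forgetting and Lipschitz properties of the state and its derivative to prove local convergence of online training. These works are the closest to ours in technique.

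Exponential discounting of the past is standard in the theory of fading memory; see Boyd and Chua [2] and Grigoryeva and Ortega [5]. Our contribution is to put the discounted past and the difference in weights into one distance, which then serves for the states, the derivatives and the training run alike.

Aicher, Foti and Fox [1] and Schiller and Müller [11] bound the error of truncated backpropagation under weaker decay conditions. They work with the backward pass and derive optimization guarantees such as approximate stationarity, whereas the present theorem compares two trained models.

## A Proofs from Section 3

**Proof of Lemma 1.** Write $h_t=h_t(w)$ and $h'_t=h^k_t(w')$, and let $J_t$ and $J'_t$ be their total derivatives with respect to the weights. By the chain rule,

$$J_t=A_tJ_{t-1}+C_t,\qquad A_t=\partial_h\phi_w(h_{t-1},x_t),\qquad C_t=\partial_w\phi_w(h_{t-1},x_t),$$

with $J_0=0$. The same recursion holds with primes, starting from $J'_{T-k}=0$. We have $\|h_t\|\le\lambda\|h_{t-1}\|+LB$ and $\|J_t\|\le\lambda\|J_{t-1}\|+L$. Since $\lambda M+L\le M$, it follows that $\|h_t\|\le MB$ and $\|J_t\|\le M$ for all $t$.

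For $T-k\le t\le T$, let $d_t=\|w-w'\|+B\mu^{t-(T-k)}$. Note that $\mu d_{t-1}\le d_t$ and $d_T=D(w,w')$. We show by induction that

$$\|h_t-h'_t\|\le Md_t,\qquad \|J_t-J'_t\|\le4M^3d_t. \tag{2}$$

At $t=T-k$ both $h'_t$ and $J'_t$ vanish and $d_t\ge B\ge1$, so (2) follows from the bounds above. Suppose (2) holds at $t-1$. By Assumptions 1 and 2 and identity (1),

$$\|h_t-h'_t\|\le\lambda\|h_{t-1}-h'_{t-1}\|+L\|w-w'\|\le(\lambda M+L)\,d_{t-1}\le Md_t.$$

By Assumption 3, both $\|A_t-A'_t\|$ and $\|C_t-C'_t\|$ are at most $L(M+1)d_{t-1}$. Using $M+1\le2M$ and then (1) again,

$$
\begin{aligned}
\|J_t-J'_t\|&=\|A'_t(J_{t-1}-J'_{t-1})+(A_t-A'_t)J_{t-1}+(C_t-C'_t)\|\\
&\le\big(4\lambda M^3+L(M+1)^2\big)\,d_{t-1}\\
&\le4M^2(\lambda M+L)\,d_{t-1}\le4M^3d_t.
\end{aligned}
$$

This proves (2), and the case $t=T$ gives the bound on states. For the gradients, Assumption 4 gives

$$
\begin{aligned}
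\|\nabla p_T(w)-\nabla p^k_T(w')\|
&=\big\|J_T^\top\big(\nabla p(h_T)-\nabla p(h'_T)\big)+(J_T-J'_T)^\top\nabla p(h'_T)\big\|\\
&\le LM^2d_T+4LM^3d_T\le\beta d_T. \qquad\blacksquare
\end{aligned}
$$

**Proof of Proposition 1.** Since $\Pi_\Theta$ is non-expansive, Lemma 1 gives

$$\|u^i-v^i\|\le\|u^{i-1}-v^{i-1}\|+\alpha_i\beta\,D(u^{i-1},v^{i-1}).$$

Adding $B\mu^k$ to both sides yields $D(u^i,v^i)\le(1+\alpha_i\beta)\,D(u^{i-1},v^{i-1})$. At the start, $D(u^0,v^0)=B\mu^k$. At the end, $\|y_T-y^k_T\|\le LM\,D(u^N,v^N)$ by Lemma 1 and the Lipschitz bound on $f$. $\blacksquare$

**Proof of Theorem 1.** Here $M=2L/(1-\lambda)$, which gives the stated orders of $\beta$ and $\gamma$. From $1+x\le e^x$ and $\sum_{i=2}^N1/i\le\log N$, we get

$$\prod_{i=1}^N(1+\beta/i)\le(1+\beta)N^\beta,\qquad \mu\le e^{-(1-\lambda)/2}.$$

Since $LMB(1+\beta)\le6L^2BM^4\le\gamma^2$, the first claim follows from Proposition 1. Under the condition on $k$, this bound is at most $\varepsilon^2N^{-\beta}\le\varepsilon$. $\blacksquare$

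## B Proofs from Section 4

**Proof of Proposition 2.** (a) Let $\tilde D(w,w')=\|w-w'\|+(1+\beta/b)B\mu^k$, so that $\tilde D\ge D$. By the triangle inequality and Lemma 1 applied at $(w',w')$,

$$\|\nabla p_T(w)-\nabla p_T^k(w')\|\le b\|w-w'\|+\beta B\mu^k\le b\,\tilde D(w,w').$$

Hence Lemma 1 holds with $(\tilde D,b)$ in place of $(D,\beta)$, and the proof of Proposition 1 applies unchanged.

(b) Take $\Theta=[0,1]$, $f(h)=h$ and

$$\phi_w(h,x)=\lambda h+wx^{(1)}+x^{(2)},\qquad x\in\mathbf R^2.$$

Let $p(h)=-bh^2/2$ on $[-2,2]$, continued along its tangent lines outside this interval. For inputs of norm at most $1$, Assumptions 1–4 hold with $L=2\max\{1,b\}$.

Let $T=k+1$, $x_1=(0,1)$ and $x_T=(1,0)$, and set all other inputs to zero. Then $h_T(w)=w+\lambda^k$ and $h^k_T(w)=w$, so

$$\nabla p_T(w)=-b(w+\lambda^k),\qquad\nabla p^k_T(w)=-bw.$$

The truncated run stays at $0$, and $y_T^k=0$. In the recurrent run, $z_i=u^i+\lambda^k$ satisfies $z_0=\lambda^k$ and

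$$z_i=\min\{(1+\alpha_ib)z_{i-1},\,1+\lambda^k\}.$$

Therefore $y_T=z_N=\min\{\lambda^kP,\,1+\lambda^k\}\ge\min\{1,\lambda^kP\}$. $\blacksquare$
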